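\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\def\M{\mathcal{M}}
\def\A{\mathcal{A}}

\title{The critical slope and the shortest subthreshold ramp for high-frequency stimulation of a FitzHugh--Nagumo neuron with slow recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a FitzHugh--Nagumo neuron under high-frequency biphasic stimulation whose amplitude, or whose direct current component, is raised gradually. Cerpa, Corrales, Courdurier, Medina and Paduro proved that sufficiently slow linear ramps cause no onset response. We determine how slow a ramp must be, in the limit of small recovery rate $\varepsilon$ and large frequency $\omega$, for data near a rest state that remains on the left branch of the averaged nullcline. Above an explicit amplitude, linear ramps have a critical slope $(k_c+o(1))\varepsilon$ that separates subthreshold responses from threshold crossings. At a slope $k\varepsilon$ with fixed $k>k_c$, a full action potential occurs, either directly or after an exponentially small current is added. Among nondecreasing ramps whose slope has bounded size and variation, the shortest subthreshold duration is $(T_*+o(1))/\varepsilon$, with $T_*$ an explicit integral. For every fixed $\varepsilon$, assuming only linear stability of the frozen equilibria, we also prove that slow ramps of slope $\lambda$ are tracked with an error of exact order $\lambda+1/\omega$, with no relation between $\lambda$ and $\omega$.
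\end{abstract}

\vspace{0.2cm}
{\bf AMS subject classifications 2020:} 37N25, 34C29, 34E15, 92C20.

\section{Introduction}

High-frequency biphasic stimulation (HFBS) can stop action potentials from traveling along a nerve. Switching the stimulus on, however, tends to excite the fibers that it is meant to silence. This transient is the onset response, and a common strategy against it is to raise the amplitude gradually. Anyone who designs such a waveform needs to know how steep the ramp may be and which shape finishes soonest.

We consider these questions for the FitzHugh--Nagumo (FHN) system \cite{FitzHugh}
\begin{equation}\label{FHN}
\left\{
\begin{array}{rl}
\dot v&=v-v^3/3-w+I(t),\\
\dot w&=\varepsilon(v-\gamma w+\beta),
\end{array}\right.
\end{equation}
with $\varepsilon,\beta,\gamma>0$. The input to be reached is $I_0+\rho\omega\cos(\omega t)$, where $I_0$ is a direct current (DC) component. Cerpa, Corrales, Courdurier, Medina and Paduro \cite{CCCMP} showed, under stability and approximation conditions that include $\gamma>1$, that no action potential appears if the amplitude or the DC component is introduced by a linear ramp of sufficiently small slope. Their theorems do not identify the largest safe slope, and they say nothing about faster ramps.

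Our two main results can be summarized as follows. Both concern small $\varepsilon$, large $\omega$ and solutions starting near rest. Both assume that the rest state stays to the left of the knee of the averaged nullcline, and this knee is what we call the threshold.

\begin{theoremA}[Linear ramps have a critical slope]
There is $k_c\in(0,\infty]$, determined by a scalar equation, such that the non-oscillatory part of the voltage stays below threshold for slopes at most $k\varepsilon$ with $k<k_c$, and crosses it for bounded slopes at least $k\varepsilon$ with $k>k_c$.
\end{theoremA}

\begin{theoremB}[The shortest ramp]
Suppose that $k_c<\infty$. Among nondecreasing ramps whose slope has bounded size and variation, the least duration compatible with a subthreshold response is $(T_*+o(1))/\varepsilon$, where $T_*$ is an explicit integral.
\end{theoremB}

The precise versions are Theorems \ref{thm_slope} and \ref{thm_time}. Both follow from a criterion for ramps of general shape, Theorem \ref{thm_criterion}. Theorem \ref{thm_fire} relates threshold crossings to full action potentials. Theorem \ref{thm_track} holds for every $\varepsilon>0$ and contains the two main theorems of \cite{CCCMP}, with weaker hypotheses and the optimal error.

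\subsection{Main Results}

We write the input as
\begin{equation}\label{input}
I(t)=J(a(t))+r(a(t))\,\omega\cos(\omega t),
\end{equation}
where $a:[0,\infty)\to[0,1]$ is the profile of the ramp. The two steering problems of \cite{CCCMP} are the following.
\begin{itemize}
\item {\bf Steering problem 1} (ramp in the amplitude): $r(\alpha)=\alpha\rho$ and $J(\alpha)=0$.
\item {\bf Steering problem 2} (ramp in the DC term): $r(\alpha)=\rho$ and $J(\alpha)=\alpha I_0$.
\end{itemize}

\begin{definition}[Ramps]
For $\Lambda\ge1$, the class $\A_\Lambda$ consists of the nondecreasing Lipschitz functions $a:[0,\infty)\to[0,1]$ with $\sup|\dot a|+\operatorname{Var}(\dot a)\le\Lambda$. The linear ramp of slope $\lambda>0$ is $a(t)=\min\{\lambda t,1\}$.
\end{definition}

We allow $a(0)>0$, so the abrupt switch $a\equiv1$ belongs to $\A_\Lambda$. The \emph{slow voltage} is
\[
x(t)=v(t)-r(a(t))\sin(\omega t).
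\]
Averaging the equations for $(x,w)$ with $a$ frozen at $\alpha$ gives
\begin{equation}\label{frozen}
\dot V=F(V,\alpha)-W,\qquad \dot W=\varepsilon(V-\gamma W+\beta),
\end{equation}
where $F(V,\alpha)=(1-r(\alpha)^2/2)V-V^3/3+J(\alpha)$. Put
\[
u(\alpha)=\sqrt{\max\{1-r(\alpha)^2/2,\,0\}},\qquad m=J-\tfrac23u^3,\qquad n=\beta-u-\gamma m .
\]
The cubic $F(\cdot,\alpha)$ increases on $[-u,u]$ and decreases elsewhere. Its left knee is $(-u,m)$, and $\varepsilon n$ is the value of $\dot W$ at that point.

\begin{definition}[Responses]
Let $\eta>0$. A solution \emph{stays $\eta$ below threshold} if $x(t)\le-u(a(t))-\eta$ for all $t\ge0$. It \emph{crosses the threshold by $\eta$} if $x(t)\ge-u(a(t))+\eta$ for some $t$. It \emph{fires an action potential} if $x(t)>u(a(t))>0$ for some $t$.
\end{definition}

\begin{definition}[Conditions on the parameters]\hfill
\begin{itemize}
\item[{\bf R.}] We have $n(\alpha)>0$ for all $\alpha\in[0,1]$. In problem 1, $\rho>0$. In problem 2, $0\le\rho<\sqrt2$ and $I_0>0$.
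\item[{\bf H.}] System \eqref{frozen} has a continuous branch of equilibria $(X(\alpha),Y(\alpha))$, $\alpha\in[0,1]$, with $X^2-1+r^2/2>-\min\{\varepsilon\gamma,1/\gamma\}$.
\end{itemize}
\end{definition}

Condition H says that the linearization is Hurwitz. Under Condition R, system \eqref{frozen} has exactly one equilibrium with $V<-u$ (Lemma \ref{lem_branch}), which we also denote by $(X(\alpha),Y(\alpha))$. The stability conditions of \cite{CCCMP} imply H, and they imply R for $\rho,I_0$ in the stated ranges (Appendix \ref{app_conditions}). In problem 2 with $\rho\ge\sqrt2$ the nullcline has no increasing part at any time, which is why R leaves that case out. In problem 2 the number $u$ is constant, and $n>0$ means
\[
I_0<I_H:=\frac{\beta-u}{\gamma}+\frac23u^3 .
\]

We write $\mu=\|(v(0)-X(0),w(0)-Y(0))\|_2$, and we use the smallness assumption
\begin{equation}\label{small}
\varepsilon+\omega^{-2}\le\eta^6,\qquad \mu\le\eta .
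\end{equation}
It imposes no relation between $\varepsilon$ and $\omega$, and it does not involve the ramp.

\begin{definition}[Reduced equation and margin]
Assume R. For $y\ge m(\alpha)$ let $\Phi(y,\alpha)$ be the solution $V\le-u(\alpha)$ of $F(V,\alpha)=y$. For $y<m(\alpha)$ let $\Phi(y,\alpha)=-u(\alpha)$. Set $N(y,\alpha)=\Phi(y,\alpha)-\gamma y+\beta$. Given a profile $a$, let $y$ solve
\begin{equation}\label{reduced}
\dot y=\varepsilon N(y,a(t)),\qquad y(0)=Y(0).
\end{equation}
The \emph{margin} of $a$ is $\M(a)=\inf_{t\ge0}\big(y(t)-m(a(t))\big)$.
\end{definition}

Because $\Phi$ is extended below the knee, $y$ exists for all time and the margin can have either sign. That sign decides the response.

\begin{theorem}[Criterion for general ramps]\label{thm_criterion}
Assume R and let $\Lambda\ge1$. There is $K=K(\beta,\gamma,\rho,I_0,\Lambda)\ge1$ such that the following holds for \eqref{FHN}, \eqref{input} whenever $a\in\A_\Lambda$ and \eqref{small} is satisfied with $0<\eta\le1/K$.
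\begin{enumerate}[(a)]
\item If $\M(a)\ge K\eta$, the solution stays $\eta$ below threshold. If also $a(t)=1$ for large $t$, then $\limsup_{t\to\infty}\|(x-X(1),w-Y(1))\|_2\le K\eta$.
\item If $\M(a)\le-K\eta$, the solution crosses the threshold by $\eta$.
\end{enumerate}
\end{theorem}

During the linear ramp of slope $\varepsilon k$ we have $y(t)=y_k(\varepsilon kt)$, where
\begin{equation}\label{reduced_k}
k\,y_k'(\alpha)=N(y_k(\alpha),\alpha),\qquad y_k(0)=Y(0).
\end{equation}
Define
\[
M(k)=\min_{[0,1]}(y_k-m),\qquad k_c=\sup\{k>0:M(k)>0\},\qquad k_-=\inf_{\{m'>0\}}\frac{n}{m'} .
\]
If $m(1)>Y(0)$, let $\alpha_*\in(0,1)$ be the point where $m(\alpha_*)=Y(0)$, and set
\[
T_*=\int_{\alpha_*}^1\frac{m'(\alpha)}{n(\alpha)}\,d\alpha .
\]
None of these quantities depends on $\varepsilon$ or $\omega$. A change of variable gives
\begin{align}
T_*&=\int_{u(1)}^{(3|Y(0)|/2)^{1/3}}\frac{2s^2\,ds}{\beta-s+\frac23\gamma s^3}&&\text{in problem 1},\label{T1}\\
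T_*&=\frac1\gamma\log\frac{|X(0)|-u}{\gamma(I_H-I_0)}&&\text{in problem 2}.\label{T2}
\end{align}

\begin{theorem}[Critical slope]\label{thm_slope}
Assume R. Then $k_c\ge k_->0$, and the following holds.
\begin{enumerate}[(a)]
\item For each $k\in(0,k_c)$ there is $\eta_0>0$ such that, under \eqref{small} with $\eta\le\eta_0$, the solution stays $\eta$ below threshold for every linear ramp with $0<\lambda\le\varepsilon k$.
\item For each $k>k_c$ and $\Lambda\ge1$ there is $\eta_0>0$ such that, under \eqref{small} with $\eta\le\eta_0$, the solution crosses the threshold by $\eta$ for every linear ramp with $\varepsilon k\le\lambda\le\Lambda$.
\item The number $k_c$ is finite if and only if $m(1)>Y(0)$, and then $k_c\le1/T_*$. In problem 1, $\rho k_c$ is the same for all $\rho\ge\sqrt2$. In problem 2,
\begin{equation}\label{explicit}
k_c=\frac{\gamma(I_H-I_0)}{I_0}\qquad\text{if}\quad I_H-I_0\le\min\Big\{I_0,\ \frac{u}{2\gamma},\ \frac1{8\gamma^2u}\Big\}.
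\end{equation}
\end{enumerate}
\end{theorem}

A solution that crosses the threshold could follow the repelling branch of the nullcline for a while and then fall back. The next theorem shows that any such escape from firing is exponentially fragile.

\begin{theorem}[Action potentials above the critical slope]\label{thm_fire}
Assume R, fix $k>k_c$, and use the linear ramp of slope $\varepsilon k$. Let $\alpha_1$ be the first zero of $y_k-m$. There is $c>0$ such that the following holds when $\varepsilon+1/\omega+\mu$ is small enough.
\begin{enumerate}[(a)]
\item If $km'(\alpha_1)>n(\alpha_1)$, which is true for all large $k$, the solution fires an action potential.
\item In every case, either the solution fires an action potential, or it does so when the constant $e^{-c/\varepsilon}$ is added to $I(t)$ from a suitable time on.
\end{enumerate}
\end{theorem}

\begin{theorem}[Shortest ramp]\label{thm_time}
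Assume R and $m(1)>Y(0)$. Let $0<\sigma<T_*$ and $\Lambda\ge1$. There are $\eta_0>0$ and a continuous, nondecreasing, piecewise linear function $A$, with $A(0)=0$ and $A=1$ on $[T_*+\sigma,\infty)$, such that under \eqref{small} with $\eta\le\eta_0$:
\begin{enumerate}[(a)]
\item for $a(t)=A(\varepsilon t)$, the solution stays $\eta$ below threshold;
\item for every $a\in\A_\Lambda$ with $a((T_*-\sigma)/\varepsilon)=1$, the solution crosses the threshold by $\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Linear ramps can be slower than necessary by an arbitrarily large factor. In units of $1/\varepsilon$, the critical linear ramp lasts $1/k_c$. In problem 1 with $Y(0)<0$ and $\rho\ge\sqrt2$ this is proportional to $\rho$, whereas \eqref{T1} does not depend on $\rho$. In problem 2 it grows like $(I_H-I_0)^{-1}$ as $I_0\uparrow I_H$, whereas \eqref{T2} grows logarithmically. The nearly optimal profile rises quickly to about $\alpha_*$ and then keeps the knee just under the recovery variable.
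\end{remark}

The last result does not require slow recovery.

\begin{theorem}[Tracking with the optimal error]\label{thm_track}
Fix $\varepsilon,\beta,\gamma>0$ and real $\rho,I_0$ satisfying H. There are $C,c>0$ such that, for the linear ramp of slope $\lambda$ and whenever $\mu+\lambda+1/\omega\le c$,
\[
\big\|\big(x(t)-X(a(t)),\,w(t)-Y(a(t))\big)\big\|_2\le C\Big(\mu e^{-ct}+\lambda+\frac1\omega\Big),\qquad t\ge0 .
\]
If $\rho\ne0$, and also $I_0\neq0$ in problem 2, the supremum over $t\ge0$ of the left-hand side is at least $c(\lambda+1/\omega)$.
\end{theorem}

\begin{remark}
The simulations in \cite{CCCMP} use $\gamma=0.5$, which the theorems there exclude. For $\gamma=0.5$ and $\beta=0.8$ we have $n=0.8-u+u^3/3\ge2/15$ in problem 1, so R and H hold for every $\rho>0$ and every $\varepsilon$. Theorems \ref{thm_criterion}--\ref{thm_time} are nevertheless asymptotic. We do not claim that $\varepsilon k_c$ is an accurate critical slope at a prescribed value such as $\varepsilon=0.08$.
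\end{remark}

\subsection{Known results}

The averaged system \eqref{frozen} was used to study conduction block in \cite{Ratas,Weinberg}, and waveforms without onset response were obtained for axon models by numerical optimization in \cite{Yi}. The rigorous study of ramps that we build on is \cite{CCCMP}. Its Theorems 1 and 2 give tracking within any prescribed distance. The proofs bound the error of the averaged system by $O(\mu+\sqrt\lambda)$, and they produce a lower bound on $\omega$ that depends on the slope. Theorem \ref{thm_track} removes the approximation conditions C3 and C4 of that paper, the restriction $\gamma>1$, and this dependence. Its proof uses the same quasi-static Lyapunov method \cite[Chapter 9]{Khalil}, applied after a near-identity change of variables.

The closest later work is by Paduro, Chaillet and Sigalotti \cite{PCS}, on the averaged FHN system under temporal interference stimulation. They prove qualitative tracking under local exponential stability (their Lemma 4). For small $\varepsilon$ they exclude tonic spiking when the rest level of $w$ lies above the highest knee, and they obtain it for slow square-wave envelopes under the opposite inequality (Theorems 5 and 9). This is the comparison that appears here as $m(1)>Y(0)$. For a sinusoidal envelope they exclude tonic spiking when one reduced trajectory avoids the knee (Theorem 8), which is a precursor of Theorem \ref{thm_slope}(a). They also identify the mechanism of Theorem \ref{thm_fire}(a), namely a knee that rises faster than the recovery variable. Tonic spiking for the sinusoidal envelope is a conjecture there, and we do not address it, since our inputs are monotone.

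Critical rates in ramped slow-fast systems have been studied through folded singularities and canards \cite{WALC,Mitry,PW}, and transversal passage through a fold is classical for smooth systems \cite{SW}. The critical rate of Perryman and Wieczorek \cite{PW} refers to the worst initial state on the attracting slow manifold. Its singular limit corresponds to our $k_-$, which can be strictly smaller than $k_c$ because it is always finite. They also find numerically narrow bands of trajectories that cross the fold and return without a large excursion. For this reason we do not expect that the second alternative in Theorem \ref{thm_fire}(b) can always be dropped.

Compared with these works, Theorem \ref{thm_criterion} is two-sided, applies to the oscillatory system itself, and is uniform over ramps of different shapes and time scales. It needs no assumption on how the reduced solution meets the knee. The uniformity is what makes the optimization in Theorem \ref{thm_time} possible. In place of canard theory we use an energy-dissipation estimate of the kind that is standard for singularly perturbed gradient flows; see for instance \cite{AR}.

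\subsection{Organization of the paper}

The argument has three steps.
\begin{itemize}
\item Step 1. Section \ref{sec_reduced} solves the critical slope and minimal time problems for the reduced equation.
\item Step 2. Section \ref{sec_averaged} writes the FHN system as a perturbed averaged system, and shows that its recovery variable follows the reduced equation until the threshold is crossed.
\item Step 3. Section \ref{sec_proofs} deduces the theorems.
\end{itemize}
Two routine verifications are left to the appendix.

\section{The reduced equation}\label{sec_reduced}

Condition R is assumed throughout this section. The function $u$ is continuous and nonincreasing. The function $m$ is $C^1$, with $m'=\rho^2\alpha u$ in problem 1 and $m'=I_0$ in problem 2. Thus $m$ is strictly increasing where $u>0$, and both $m$ and $n$ are constant where $u=0$. When $u>0$,
\begin{equation}\label{cubic}
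F(-u+\zeta,\alpha)=m+u\zeta^2-\zeta^3/3\qquad\text{for all real }\zeta .
\end{equation}

\begin{lemma}[Properties of the resting branch]\label{lem_branch}\hfill
\begin{enumerate}[(i)]
\item $\Phi$ is continuous, nonincreasing in $y$ and nondecreasing in $\alpha$, and
\[
|\Phi(y,\alpha)-\Phi(\tilde y,\alpha)|\le(3|y-\tilde y|)^{1/3}.
\]
\item $N(\cdot,\alpha)$ has a unique zero $Y(\alpha)$. The function $Y$ is continuous and nondecreasing, $Y>m$, and $X:=\Phi(Y,\cdot)<-u$.
\item Equations \eqref{reduced} and \eqref{reduced_k} have unique global solutions and obey the comparison principle. Their solutions are bounded below by $Y(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $V_1<V_2\le-u$ we have
\[
F(V_1,\alpha)-F(V_2,\alpha)\ge\int_{V_1}^{V_2}(z^2-u^2)\,dz\ge\int_{V_1}^{V_2}(z-V_2)^2dz=\frac{(V_2-V_1)^3}{3}.
\]
This gives the monotonicity and the H\"older bound in $y$. Continuity follows from uniqueness of the root. For the monotonicity in $\alpha$, note that $\Phi(y,\alpha)=\max\{V\le-u(\alpha):F(V,\alpha)\ge y\}$. This set grows with $\alpha$, because $-u$ is nondecreasing and $\partial_\alpha F\ge0$ for $V\le0$.

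The function $N$ is strictly decreasing in $y$, tends to $-\infty$ as $y\to\infty$, and is nondecreasing in $\alpha$. Since $N(m(\alpha),\alpha)=n(\alpha)>0$, we obtain (ii).

Finally, $N$ is continuous with linear growth, so global solutions exist. If a subsolution exceeds a supersolution on an interval, their difference is nonincreasing there, because $N$ decreases in $y$. This gives comparison and uniqueness. The constant $Y(0)$ is a subsolution.
\end{proof}

\subsection{The minimal time}

\begin{proposition}\label{prop_time}
Suppose that $m(1)>Y(0)$, and let $0<\sigma<T_*$. There are $d>0$ and a function $A$ as in Theorem \ref{thm_time}, both independent of $\varepsilon$, such that:
\begin{enumerate}[(a)]
\item the profile $A(\varepsilon t)$ has margin at least $d$;
\item every profile with $a((T_*-\sigma)/\varepsilon)=1$ has margin less than $-d$.
\end{enumerate}
\end{proposition}

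\begin{proof}
(a) Let $\kappa_d=(3d)^{1/3}+\gamma d$, and take $d$ so small that $\kappa_d<\min n$ and $d<Y(0)-m(0)$. By Lemma \ref{lem_branch}(i),
\begin{equation}\label{sub}
N(m(\alpha)+d,\alpha)\ge n(\alpha)-\kappa_d>0 .
\end{equation}
Define $\alpha_d$ by $m(\alpha_d)=Y(0)-d$. Let $\psi=0$ on $[0,\alpha_d)$ and $\psi=m'/(n-\kappa_d)$ on $[\alpha_d,1]$. As $d\to0$ we have $\int_0^1\psi\to T_*$. For small $d$ there is therefore a positive step function $s\ge\psi$ with $\int_0^1s\le T_*+\sigma$. Let $A$ be the inverse of $\alpha\mapsto\int_0^\alpha s$, extended by $1$, and let $a(t)=A(\varepsilon t)$.

While $a\le\alpha_d$ we have $y\ge Y(0)\ge m(a)+d$. From then on
\[
\frac{d}{dt}m(a)\le\varepsilon\,(n(a)-\kappa_d),
\]
so $m(a)+d$ is a subsolution of \eqref{reduced} by \eqref{sub}. Hence $\M(a)\ge d$.

(b) Define the continuous positive function $\tilde n$ on $[m(0),m(1)]$ by $\tilde n(m(\alpha))=n(\alpha)$. Let $0<d<m(1)-Y(0)$, and suppose that $\M(a)\ge-d$ and $a(T/\varepsilon)=1$. Then $z=y+d$ satisfies $z\ge m(a)$ at all times. As long as $z<m(1)$, this gives $a\le m^{-1}(z)$ and so $\Phi(y,a)\le-u(a)\le-u(m^{-1}(z))$. Therefore
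\[
\dot z\le\varepsilon\big(\tilde n(z)+\gamma d\big).
\]
Since $z(0)=Y(0)+d$ and $z(T/\varepsilon)\ge m(1)$, we get
\[
T\ge\int_{Y(0)+d}^{m(1)}\frac{dz}{\tilde n(z)+\gamma d}.
\]
The integral tends to $T_*$ as $d\to0$, so it exceeds $T_*-\sigma$ for small $d$.
\end{proof}

\subsection{The critical slope}

\begin{proposition}\label{prop_slope}
The linear ramp of slope $\varepsilon k$ has margin $M(k)$. The function $M$ is nonincreasing, positive for $k<k_c$ and negative for $k>k_c$. Moreover $k_c\ge k_->0$, and Theorem \ref{thm_slope}(c) holds.
\end{proposition}

\begin{proof}
{\bf Step 1: Monotonicity.} For each $\bar\alpha$, the constant $Y(\bar\alpha)$ is a supersolution of \eqref{reduced_k} on $[0,\bar\alpha]$. Hence $y_k\le Y$, so $N(y_k,\cdot)\ge0$ and $y_k$ is nondecreasing. After the ramp ends, $y$ is still nondecreasing and $m(a)$ is constant. The margin is thus $M(k)$. If $k_1<k_2$, then $y_{k_2}$ is a subsolution of the equation for $y_{k_1}$. So $y_{k_2}\le y_{k_1}$, and $M$ is nonincreasing.

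{\bf Step 2: The sign of $M$.} At any point where $y_k=m$ we have
\begin{equation}\label{contact}
y_k'=n/k>0 .
\end{equation}
Let $M(k_1)\le0$ and $k_2>k_1$. Choose $\bar\alpha>0$ with $y_{k_1}(\bar\alpha)=m(\bar\alpha)$. If $y_{k_2}(\bar\alpha)=m(\bar\alpha)$ as well, then \eqref{contact} gives $y_{k_1}<y_{k_2}$ just to the left of $\bar\alpha$, contrary to Step 1. So $y_{k_2}(\bar\alpha)<m(\bar\alpha)$ and $M(k_2)<0$. The sign statements follow.

If $k<k_-$, then \eqref{contact} gives $(y_k-m)'>0$ at any zero of $y_k-m$. This cannot happen at a first zero, so $M(k)>0$. Thus $k_c\ge k_-$, and $k_->0$ by R.

{\bf Step 3: Finiteness and scaling.} Suppose that $m(1)\le Y(0)$. At a zero of $y_k-m$, Step 1 and \eqref{contact} would give $y_k>Y(0)\ge m$. There is therefore no zero, and $k_c=\infty$. If $m(1)>Y(0)$, Proposition \ref{prop_time}(b) gives $M(k)<0$ whenever $1/k<T_*$, so $k_c\le1/T_*$.

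In problem 1, equation \eqref{reduced_k} written in the variable $r=\rho\alpha$ depends on $k$ and $\rho$ only through $\rho k$. The function $y_k-m$ is nondecreasing for $r\ge\sqrt2$. Hence for $\rho\ge\sqrt2$ the number $M(k)$ depends only on $\rho k$.

{\bf Step 4: Formula \eqref{explicit}.} Let $\Delta=I_H-I_0$. Since $n(\alpha)=\gamma(I_H-\alpha I_0)$, we have $k_-=\gamma\Delta/I_0$. Take $k=k_-$. It remains to prove $M(k)\le0$. Put $\ell=\min\{\gamma u,1/(4u)\}$. The hypothesis in \eqref{explicit} says that $2\gamma^2\Delta\le\ell$ and $I_H\le2I_0$. Define
\[
z(\alpha)=\frac{\ell(1-\alpha)}{k},\qquad \bar y=F(-u-z,\alpha)=m+uz^2+\frac{z^3}{3}.
\]
Then $N(\bar y,\alpha)=n-z-\gamma(uz^2+z^3/3)$ and $n-kI_0=\gamma^2\Delta z/\ell$. Consequently
\[
k\bar y'-N(\bar y,\alpha)=z\Big(1-2u\ell-\frac{\gamma^2\Delta}{\ell}+(\gamma u-\ell)z+\frac{\gamma z^2}{3}\Big)\ge0 .
\]
Also $N(\bar y(0),0)\le\gamma I_H-\ell I_0/(\gamma\Delta)\le\gamma(I_H-2I_0)\le0$, so $\bar y(0)\ge Y(0)$. By comparison, $y_k(1)\le\bar y(1)=m(1)$.
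\end{proof}

\section{Perturbed averaged systems}\label{sec_averaged}

In this section $C$ denotes constants that depend only on $\beta,\gamma,\rho,I_0,\Lambda$. Differential relations between Lipschitz functions hold almost everywhere, and $u,m$ are evaluated at $a(t)$.

\subsection{Removing the fast oscillation}

We never compare two solutions of different planar systems over a long interval. We use only that the true solution, slightly corrected, solves the averaged equations up to a small defect. The additional current $\xi$ below is zero except in the proof of Theorem \ref{thm_fire}(b).

\begin{lemma}[Averaging with a uniform defect]\label{lem_avg}
Let $\rho,I_0$ be real, $a\in\A_\Lambda$, $0<\varepsilon\le\Lambda$, $\omega\ge1$ and $\mu\le1$. Let $(v,w)$ solve \eqref{FHN} with the input \eqref{input} plus a measurable current $\xi(t)$, $|\xi|\le1$. There are Lipschitz functions $V,W$, equal to $v,w$ at $t=0$, such that
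\begin{equation}\label{PAS}
\dot V=F(V,a)-W+\xi+e_1,\qquad \dot W=\varepsilon(V-\gamma W+\beta+e_2),
\end{equation}
and for $t\ge0$
\[
|x|+|\dot x|+|w|\le C,\qquad |V-x|+|W-w|+|e_1|+|e_2|\le C/\omega .
\]
The pair $(V,W)$ is a function of $(x,w,t)$ that does not depend on $\xi$.
\end{lemma}

The proof is in Appendix \ref{app_avg}. In particular $V$ and $W$ are bounded and $|\dot W|\le C\varepsilon$.

\subsection{Comparison with the reduced equation}

\begin{lemma}[Estimate for the recovery variable]\label{lem_compare}
Assume R, $a\in\A_\Lambda$, and \eqref{small} with $\eta\le1$. If $V\le-u+2\eta$ on $[0,T]$, then $|W-y|\le C\eta$ on $[0,T]$. The constant does not depend on $T$.
\end{lemma}

\begin{proof}
Let $E=F(V,a)-W$, and consider the bounded function
\[
U=WV-\int_0^VF(z,a)\,dz .
\]
By \eqref{PAS},
\[
\dot U=-E(E+e_1)+\dot WV-\dot a\int_0^V\partial_\alpha F(z,a)\,dz\le-\tfrac12E^2+C(\omega^{-2}+\varepsilon+\dot a).
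\]
Fix $t\le T$ and let $g(s)=\varepsilon\gamma e^{-\varepsilon\gamma(t-s)}$ on $[0,t]$. We have $\int_0^t g\le1$. Since $a$ is monotone with values in $[0,1]$, also $\int_0^tg\dot a\le\varepsilon\gamma$. Integration by parts gives $|\int_0^tg\dot U|\le3\varepsilon\gamma\sup|U|$. Hence $\int_0^tgE^2\le C(\varepsilon+\omega^{-2})\le C\eta^6$, and H\"older's inequality yields
\begin{equation}\label{dissipation}
\int_0^tg\,|E|^{1/3}ds\le C\eta .
\end{equation}

Next we claim that on $[0,T]$
\begin{equation}\label{distance}
|V-\Phi(W,a)|\le4\eta+(3|E|)^{1/3}.
\end{equation}
If $V\le-u$, then $\Phi(F(V,a),a)=V$. Suppose that $V=-u+\zeta$ with $0<\zeta\le2\eta$. Then $F(V,a)\le F(-u-\zeta,a)$, by \eqref{cubic} if $u>0$ and by monotonicity of $F$ if $u=0$. So $\Phi(F(V,a),a)$ lies in $[-u-\zeta,-u]$, within $4\eta$ of $V$. In both cases Lemma \ref{lem_branch}(i) gives \eqref{distance}.

Subtracting \eqref{reduced} from \eqref{PAS}, we find
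\[
\frac{d}{dt}(W-y)=\varepsilon\big[\Phi(W,a)-\Phi(y,a)-\gamma(W-y)\big]+\varepsilon\big[V-\Phi(W,a)+e_2\big].
\]
Since $\Phi$ is nonincreasing in its first argument,
\[
\frac{d}{dt}|W-y|\le-\varepsilon\gamma|W-y|+\varepsilon\big(|V-\Phi(W,a)|+|e_2|\big).
\]
Integrating and using \eqref{dissipation} and \eqref{distance}, we conclude that
\[
|W(t)-y(t)|\le\mu+\frac1\gamma\int_0^tg\,\big(4\eta+(3|E|)^{1/3}+|e_2|\big)\,ds\le C\eta.\qedhere
\]
\end{proof}

\begin{proposition}[Threshold alternative]\label{prop_alt}
Assume R. There is $K=K(\beta,\gamma,\rho,I_0,\Lambda)\ge1$ such that, if $a\in\A_\Lambda$ and \eqref{small} holds with $\eta\le1/K$, then:
\begin{enumerate}[(a)]
\item if $y-m\ge K\eta$ on $[0,T]$, then $V<-u-2\eta$ on $[0,T]$;
\item if $y-m\le-K\eta$ at a time $t_0$, then $V\ge-u+2\eta$ at some time $t\le t_0+1/\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $X(0)<-u(0)\le-u(a(0))$, the inequality holds at $t=0$ if $K$ is large. Suppose that equality first occurs at $t_1\le T$. As $-u(a(t))$ is nondecreasing, $V(t)<V(t_1)$ for all $t<t_1$. By Lemma \ref{lem_compare}, at time $t_1$
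\[
F(V,a)-W\le m+C\eta-W\le-(K-C)\eta .
\]
Since $|e_1|\le C\eta$, for large $K$ the function $V$ is strictly decreasing near $t_1$. This is a contradiction.

(b) Suppose that $V<-u+2\eta$ on $[0,t_0+1/\eta]$. Then $F(V,a)\ge m-C\eta$ there, and Lemma \ref{lem_compare} gives $W(t_0)\le m(a(t_0))-(K-C)\eta$. On $[t_0,t_0+1/\eta]$ the function $m(a)$ does not decrease, and $W$ changes by at most $C\varepsilon/\eta\le C\eta$. Thus $\dot V\ge(K-C)\eta$ on this interval, and $V$ increases by at least $K-C$. For large $K$ this contradicts the boundedness of $V$.
\end{proof}

\section{From the reduced equation to the FHN system: proofs of Theorems \ref{thm_criterion}--\ref{thm_track}}\label{sec_proofs}

\subsection{Proof of Theorem \ref{thm_criterion}}

After enlarging $K$ we have $|x-V|\le C\eta^3\le\eta$. Proposition \ref{prop_alt} then gives both threshold statements. In (b) we double $K$, since the infimum defining $\M(a)$ need not be attained.

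Suppose in case (a) that $a=1$ for large $t$. Then $y\to Y(1)$, because $(y-Y(1))N(y,1)\le-\gamma(y-Y(1))^2$. By Lemma \ref{lem_compare}, $|W-Y(1)|\le C\eta$ for large $t$, so
\[
\dot V=F(V,1)-F(X(1),1)+O(\eta).
\]
On $(-\infty,-u(1)]$ the function $F(\cdot,1)$ is strictly decreasing, and its derivative at $X(1)$ is negative. Its difference quotients based at $X(1)$ are therefore at most some $-b<0$ on the bounded range of $V$. Hence $\frac{d}{dt}|V-X(1)|\le-b|V-X(1)|+C\eta$ for large $t$. The last assertion of (a) follows after enlarging $K$ once more.\qed

\subsection{Proof of Theorem \ref{thm_slope}}

By Proposition \ref{prop_slope}, all ramps in (a) have margin at least $M(k)>0$, and all ramps in (b) have margin at most $M(k)<0$. They belong to $\A_{\max\{1,2k\}}$ and $\A_{2\Lambda}$, respectively. Theorem \ref{thm_criterion} gives the conclusions with $\eta_0=\min\{1,|M(k)|\}/K$. The remaining assertions are part of Proposition \ref{prop_slope}.\qed

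\subsection{Proof of Theorem \ref{thm_fire}}

Write $\lambda=\varepsilon k$. Constants may now depend on $k$. The symbol $o(1)$ refers to the limit $\varepsilon+1/\omega+\mu\to0$, uniformly in time, and all assertions are meant for this sum small enough.

We have $M(k)<0$, and $y_k-m$ is nondecreasing where $u=0$. So we can choose $\alpha_1<\alpha_2<\alpha_3<1$ with $y_k(\alpha_2)<m(\alpha_2)$ and $u_3:=u(\alpha_3)>0$. On $[0,\alpha_3/\lambda]$ put
\[
\zeta=V+u,\qquad D=W-m,\qquad f(z,t)=u(\lambda t)z^2-z^3/3 .
\]
There $u\ge u_3$, and the time derivatives of $u$ and $D$ are $O(\varepsilon)$. By \eqref{cubic} and \eqref{PAS},
\begin{equation}\label{local}
\dot\zeta=f(\zeta,t)-D+o(1),\qquad \dot D=\varepsilon\big(\zeta-\gamma D+n(\lambda t)-km'(\lambda t)+o(1)\big).
\end{equation}
These relations remain true when a current $\xi=o(1)$ is added. We shall use that $\partial_zf\ge u_3z$ for $0\le z\le u_3$.

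\smallskip\noindent
{\bf Step 1: A sufficient condition for firing.} Fix $d>0$. We claim that the solution fires if at some time $t_0\le(\alpha_2+\alpha_3)/(2\lambda)$
\begin{equation}\label{jump}
\zeta\le u\qquad\text{and}\qquad D\le f(\max\{\zeta,0\},t_0)-d .
\end{equation}
Let $\zeta_0,u_0$ be the values at $t_0$, and let $z_0=(1+\sqrt3)u_0$. The function $f(\cdot,t_0)$ is nonnegative on $(-\infty,0]$, increases on $[0,2u_0]$, and decreases on $[2u_0,z_0]$ to the value $f(u_0,t_0)$. So $f(z,t_0)-D(t_0)\ge d$ for all $z\in[\zeta_0,z_0]$. During a time interval of fixed length, $u$ and $D$ change by $o(1)$. Hence $\dot\zeta\ge d/2$ until $\zeta$ reaches $z_0$, which takes a time at most $C/d$. At that moment $x=\sqrt3\,u+o(1)>u>0$.

\smallskip\noindent
{\bf Step 2: Proof of (a).} Let $\sigma=km'(\alpha_1)-n(\alpha_1)>0$. The function $y_k-m$ is positive on $[0,\alpha_1)$ and, by \eqref{contact}, negative just to the right of $\alpha_1$. By Proposition \ref{prop_alt}, the first zero $t_0$ of $\zeta$ exists and satisfies $\lambda t_0=\alpha_1+o(1)$. Lemma \ref{lem_compare} applies on $[0,t_0]$ with arbitrarily small $\eta$, so $D(t_0)=o(1)$.

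Fix a small $\delta>0$. On $[t_0,t_0+\delta/\varepsilon]$ we have $|D|+|\lambda t-\alpha_1|\le C_1\delta$, with $C_1$ independent of $\delta$. Let $z_\delta=2\sqrt{C_1\delta/u_3}$. For small $\delta$ we have $z_\delta\le u_3$ and $f(z_\delta,t)\ge2C_1\delta$. If $\zeta$ reaches $z_\delta$ in this interval, \eqref{jump} holds with $d=C_1\delta$. Otherwise \eqref{local} gives $\dot D\le-\varepsilon\sigma/2$ throughout, provided $\delta$ was chosen small. Then \eqref{jump} holds at the right endpoint with $d=\sigma\delta/4$. In both cases the solution fires.

As $k\to\infty$, $y_k\to Y(0)$ uniformly, so $\alpha_1\to\alpha_*$. Since $m'(\alpha_*)>0$, we have $\sigma>0$ for all large $k$.

\smallskip\noindent
{\bf Step 3: A solution that does not fire lingers in the repelling region.} Fix $h\in(0,u_3/3]$ so small that Proposition \ref{prop_alt}(b) applies at time $\alpha_2/\lambda$ with $\eta=h/2$. By both parts of that proposition, the first time $t_1$ at which $\zeta=h$ satisfies
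\[
\alpha_1/(2\lambda)\le t_1\le\alpha_2/\lambda+2/h .
\]
Fix $d>0$ such that $f(h/2,t)+3d\le f(h,t)\le f(2h,t)-3d$ on $[0,\alpha_3/\lambda]$.

Assume that the solution does not fire. Step 1 gives $D(t_1)\ge f(h,t_1)-d/2$. Since $\zeta<h$ before $t_1$, equation \eqref{local} gives $D(t_1)\le f(h,t_1)+d/2$.

Let $t_2=t_1-\delta/\varepsilon$. A tilde will denote the solution obtained by adding a constant current $\nu\in(0,1]$ for $t\ge t_2$. Fix $\delta\in(0,\alpha_1/(2k))$, independent of $\nu$, so small that each of $D$, $\tilde D$ and $f(h,\cdot)$ varies by at most $d/2$ on $[t_2,t_1]$. Since $\tilde D(t_2)=D(t_2)$,
\begin{equation}\label{Dclose}
|D-f(h,t)|\le2d,\qquad|\tilde D-f(h,t)|\le2d\qquad\text{on }[t_2,t_1].
\end{equation}
By \eqref{local}, $\zeta$ cannot cross the level $h/2$ upwards during this interval. As $\zeta(t_1)=h$, it follows that $h/2\le\zeta\le h$ on $[t_2,t_1]$.

\smallskip\noindent
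{\bf Step 4: Proof of (b).} Put $b_0=u_3h/5$, $c=b_0\delta/4$ and $\nu=e^{-c/\varepsilon}$. Let $t_3$ be the first time in $[t_2,t_1]$ at which $\tilde\zeta\notin(h/4,2h)$, or $t_3=t_1$ if there is none. The differences $p=\tilde x-x$ and $s=\tilde w-w$ vanish at $t_2$. By \eqref{FHN},
\[
\dot p=\Big(b-(x+\tilde x)r\sin\omega t+\frac{r^2}{2}\cos2\omega t\Big)p-s+\nu,\qquad \dot s=\varepsilon(p-\gamma s).
\]
Here $b=1-r^2/2-(x^2+x\tilde x+\tilde x^2)/3$ is the mean of $\partial_VF$ between $x$ and $\tilde x$. On $[t_2,t_3]$ both $x+u$ and $\tilde x+u$ lie in $[h/5,3h]$, so $b\ge b_0$. Set
\[
\theta=\frac1\omega\Big((x+\tilde x)r\cos\omega t+\frac{r^2}{4}\sin2\omega t\Big),\qquad P=e^{-\theta}p,\qquad Q=\frac{b_0}{8}P-s .
\]
Then $1/2\le e^{\theta}\le2$, and $\dot\theta$ equals the oscillatory part of the coefficient of $p$ up to $O(1/\omega)$. With $b_1=b-b_0e^{-\theta}/8+O(1/\omega)\ge b_0/2$, we obtain
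\begin{align*}
\dot P&=b_1P+e^{-\theta}(Q+\nu),\\
\dot Q&=\Big(\frac{b_0b_1}{8}-\varepsilon e^\theta+\frac{\varepsilon\gamma b_0}{8}\Big)P+\Big(\frac{b_0e^{-\theta}}{8}-\varepsilon\gamma\Big)Q+\frac{b_0e^{-\theta}}{8}\nu .
\end{align*}
For small $\varepsilon$ the off-diagonal coefficients and the forcing terms are positive. Hence $P,Q\ge0$ on $[t_2,t_3]$. It follows that $\dot P\ge(b_0P+\nu)/2$, and
\[
P(t_3)\ge\frac{\nu}{b_0}\big(e^{b_0(t_3-t_2)/2}-1\big).
\]
If $t_3=t_1$, the right-hand side equals $(e^{c/\varepsilon}-\nu)/b_0$, which is impossible because $P$ is bounded. So $t_3<t_1$. Since $p\ge0$, we have $\tilde\zeta(t_3)\ge h/2-o(1)$, and therefore $\tilde\zeta(t_3)=2h$. By \eqref{Dclose}, $\tilde D(t_3)\le f(2h,t_3)-d$. The perturbed solution fires by Step 1.\qed

\subsection{Proof of Theorem \ref{thm_time}}

Take $d$ and $A$ from Proposition \ref{prop_time}. The profile $A(\varepsilon t)$ belongs to $\A_\Lambda$ for small $\varepsilon$, and its margin is at least $d$. Every profile in (b) has margin less than $-d$. Theorem \ref{thm_criterion} gives both conclusions once $\eta_0\le\min\{1,d\}/K$ is small enough.\qed

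\subsection{Proof of Theorem \ref{thm_track}}

Constants may now depend on $\varepsilon$. By H, the Jacobian $B(\alpha)$ of \eqref{frozen} at $(X(\alpha),Y(\alpha))$ has negative trace and positive determinant. The branch is therefore $C^1$, and so is the positive definite solution $G(\alpha)$ of $GB+B^TG=-\mathrm{Id}$. Let $\lambda\le1$, and apply Lemma \ref{lem_avg} with $\Lambda=\max\{2,\varepsilon\}$. The vector $Z=(V-X(a),W-Y(a))$ satisfies $\|Z(0)\|_2=\mu$ and
\[
\dot Z=B(a)Z+O(\|Z\|_2^2)+O(\lambda+1/\omega).
\]
For $L=Z^TG(a)Z$, which is comparable to $\|Z\|_2^2$, we get
\[
\dot L\le-(1-C\lambda-C\|Z\|_2)\|Z\|_2^2+C(\lambda+1/\omega)\|Z\|_2 .
\]
So there are $c_1,c_2>0$ such that $\dot L\le-2c_2L+C(\lambda+1/\omega)^2$ while $\lambda\le c_1$ and $\|Z\|_2\le c_1$. During that time
\[
\|Z(t)\|_2\le C(\mu e^{-c_2t}+\lambda+1/\omega).
\]
If $\mu+\lambda+1/\omega$ is small, the right-hand side is less than $c_1$, and the estimate holds for all $t$. Lemma \ref{lem_avg} transfers it to $(x,w)$.

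For the lower bound, let $R$ be the supremum of the error. The second equation of \eqref{FHN} reads $\dot w=\varepsilon\big(x-X(a)-\gamma(w-Y(a))+r\sin\omega t\big)$. Hence, for $t_1<t_2$,
\[
\Big|Y(a(t_2))-Y(a(t_1))-\varepsilon\int_{t_1}^{t_2}r\sin\omega t\,dt\Big|\le\big(2+\varepsilon(1+\gamma)(t_2-t_1)\big)R .
\]
Choosing two consecutive zeros of $\sin\omega t$ after the ramp gives $2\varepsilon|\rho|/\omega\le CR$. Choosing $[t_1,t_2]=[0,1/\lambda]$ gives $|Y(1)-Y(0)|-C/\omega\le CR/\lambda$.

It remains to see that $Y(1)\ne Y(0)$. Otherwise $X(1)=X(0)$ and $F(X(0),0)=F(X(0),1)$. In problem 2 this forces $I_0=0$. In problem 1 it forces $X(0)=Y(0)=0$, hence $\beta=0$. Both are excluded, so $R\ge c(\lambda+1/\omega)$ for a small $c$.\qed

\appendix
\section{Appendix: Technical proofs}

\subsection{Proof of Lemma \ref{lem_avg}}\label{app_avg}

Write $r=r(a(t))$. Substituting $v=x+r\sin\omega t$ in \eqref{FHN} gives
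\begin{align*}
\dot x&=F(x,a)-w+\xi+h(x,r,\omega t)-\dot r\sin\omega t,\\
\dot w&=\varepsilon(x-\gamma w+\beta+r\sin\omega t),
\end{align*}
where
\[
h(x,r,\phi)=r(1-x^2)\sin\phi+\tfrac12r^2x\cos2\phi-\tfrac13r^3\sin^3\phi .
\]
We bound the solution by an invariant rectangle, as in \cite{RS,CCCMP}. Consider $|x|\le L$, $|w|\le(L+|\rho|+\beta+1)/\gamma$. The vector field points inwards on the horizontal sides. For large $L$ it does so on the vertical sides too, because the term $-x^3/3$ dominates. We may choose $L$ independently of $\varepsilon,\omega,a,\xi$ and so that the rectangle contains the initial point. Hence $x$, $w$ and $\dot x$ are bounded by $C$.

The function $h$ has mean zero in $\phi$, so $H(x,r,\phi)=\int_0^\phi h(x,r,\phi')\,d\phi'$ is periodic in $\phi$ and polynomial in $(x,r)$. Let $q(t)=\int_0^t\dot r(s)\sin\omega s\,ds$. Integration by parts gives
\[
|q|\le\frac{2\sup|\dot r|+\operatorname{Var}(\dot r)}{\omega}\le\frac C\omega .
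\]
Define
\[
V=x-\frac{H(x,r,\omega t)}{\omega}+q,\qquad W=w-\frac{\varepsilon r(1-\cos\omega t)}{\omega}.
\]
These functions agree with $v,w$ at $t=0$, they differ from $x,w$ by at most $C/\omega$, and
\begin{align*}
\dot V&=F(x,a)-w+\xi-\frac{\dot x\,\partial_xH+\dot r\,\partial_rH}{\omega},\\
\dot W&=\varepsilon\Big(x-\gamma w+\beta-\frac{\dot r(1-\cos\omega t)}{\omega}\Big).
\end{align*}
Replacing $(x,w)$ by $(V,W)$ on the right gives \eqref{PAS} with $|e_1|+|e_2|\le C/\omega$.\qed

\subsection{Comparison of the conditions on the parameters}\label{app_conditions}

Conditions C1 and C2 of \cite{CCCMP}, for problems 1 and 2 respectively, require that \eqref{frozen} have a unique equilibrium for each $\alpha$ and that $X^2>1-r^2/2$. Condition C2 also requires $I_0\le\beta/\gamma$. Such an equilibrium is nondegenerate and unique, so it depends continuously on $\alpha$, and H holds.

Now let $\rho,I_0$ be in the ranges stated in R. The number $X$ is the only zero of $g(V)=V-\gamma F(V,\alpha)+\beta$. We have $g(V)\to-\infty$ as $V\to-\infty$ and $g(0)=\beta-\gamma J\ge0$, so $X\le0$. If $u>0$, the inequality $X^2>u^2$ gives $X<-u$. If $u=0$, we are in problem 1, so $g(0)=\beta>0$ and again $X<-u$. Since $g$ is strictly increasing on $(-\infty,-u]$, we obtain $n=g(-u)>0$, which is R.

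\end{document}
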